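# APPROXIMATE NULLSPACE ITERATIONS AS MOMENTUM METHODS: SHARP RETARDATION BOUNDS UNDER FULL OBSERVATION OR FULL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate nullspace iteration of Ito, Kunisch, Schulz and Gherman takes one adjoint, one design and one forward step per cycle. We determine how much slower it is than the forward solver alone for two classes of problems without cross-terms: fully observed tracking problems and fully controlled problems. The solver must be a firm contraction, with any constant $\rho<1$, in a norm fixed by the problem. Every contraction in that norm becomes firm after relaxation by $1/2$.

With the control Hessian as design preconditioner, the iteration is exactly a heavy-ball method. Let $\rho_S$ be the relative error with which this Hessian approximates the consistent Schur complement. For convex linear-quadratic problems, the spectral radius is at most $\max\{\rho,\rho_S\}$, and we give a necessary and sufficient convergence condition. For convex problems with a linear state equation, including fully observed ones with control constraints, squared errors decay globally like $(\rho^{4/3}+\rho_S)^k$ when the base is below one. The exponent $4/3$ is optimal among uniform estimates. For fully controlled nonconvex problems with a nonlinear state equation, we prove global convergence under a curvature bound. Finally, every fully observed convex linear-quadratic problem with positive definite reduced Hessian, even an unregularized one, has an explicit preconditioner giving spectral radius at most $\rho^{1/3}$. This exponent is optimal as well.

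**Key words.** KKT systems, one-shot methods, bounded retardation, heavy-ball method.

**AMS subject classifications.** 65F10, 65K05, 49M41, 90C20.

## 1. Introduction

Our subject is the model based optimization problem

$$\min_{x,p}\ f(x)+g(p)\qquad\text{s.t.}\quad c(x)+C_pp=0, \tag{1.1}$$

with state $x\in\mathbb R^{n_x}$ and design $p\in\mathbb R^{n_p}$. We call it a QP if

$$f(x)=\tfrac12x^\top H_xx+f_x^\top x,\qquad g(p)=\tfrac12p^\top H_pp+f_p^\top p,\qquad c(x)=C_xx+c_0,$$

with symmetric $H_x,H_p\succeq0$. A forward solver is given by an invertible approximation $A$ of $c'$. The approximate nullspace iteration of [IKSG10], with $A^\top$ used for the adjoint, reads

$$\begin{aligned}
\lambda^{k+1}&=\lambda^k-A^{-\top}\big(\nabla f(x^k)+c'(x^k)^\top\lambda^k\big),\\
p^{k+1}&=p^k-B^{-1}\big(\nabla g(p^k)+C_p^\top\lambda^{k+1}\big),\\
x^{k+1}&=x^k-A^{-1}\big(c(x^k)+C_pp^{k+1}\big).
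\end{aligned}\tag{1.2}$$

The cheapest preconditioner is $B=H_p$. It gives the *full design step*

$$p^{k+1}=\operatorname*{argmin}_p\ \big\{g(p)+(\lambda^{k+1})^\top C_pp\big\}, \tag{1.3}$$

which also makes sense for nonsmooth $g$, and hence for control constraints.

Put $G=I-A^{-1}C_x$, $F=-A^{-1}C_p$ and

$$S(z)=H_p+F^\top(I-G^\top/z)^{-1}H_x(I-G/z)^{-1}F. \tag{1.4}$$

Then $S=S(1)$ is the reduced Hessian, and $S_A=S(\infty)$ is the consistent Schur complement of [IKSG10]. We write spr for the spectral radius and $\rho_{It}$ for the spectral radius of (1.2) on a QP. For $H_p\succ0$ we set

$$\rho_S=\operatorname{spr}(I-H_p^{-1}S_A)=\operatorname{spr}(H_p^{-1}F^\top H_xF).$$

If the solver contracts by $\rho$ and the optimization by $r$, the *retardation factor* is $\log\rho/\log r$. It measures the cost of optimization in units of the cost of simulation.

In [IKSG10], convergence is proved by perturbing a nilpotent matrix, which requires accurate solvers. Their experiments show much more. For very slow solvers, $\rho_{It}$ often agrees with the forward rate to four digits, while plain Jacobi relaxation can lead to divergence. The authors leave this gap between theory and experiment open.

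Bounded retardation is also the declared aim of one-shot methods [GGH+12]. Griewank [Gri06] used projected Hessians of the type (1.4) to obtain necessary conditions on $B$. Hamdi and Griewank [HG11] proved descent of a doubly augmented Lagrangian for sufficiently large $B$. Spectral bounds for cycles with several solver steps appear in [BLG14], and [BPSS12] shows that a contractive solver does not by itself ensure convergence. Bonazzoli, Haddar and Vu [BHV22, BHV24] allow arbitrary observation and control operators. Their explicit step bounds for one-step methods scale like $(1-\|G\|)^4$. Jensen and Valkonen [JV22] treat nonsmooth problems under conditions that couple the contractivity of the solver to the strong convexity of the cost. To our knowledge, none of these results gives a retardation factor that is independent of the solver speed, the control operator and the regularization.

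We obtain such factors for two classes, each with its own inner product on $\mathbb R^{n_x}$.

* **(O) Full observation.** The map $c$ is affine and $f$ is quadratic with $H_x\succ0$. The matrix $C_p$ is arbitrary. The function $g$ is proper and closed, and $g-\frac12p^\top H_pp$ is convex for some $H_p\succ0$. We put $\langle x,x'\rangle=x^\top H_xx'$.
* **(C) Full control.** The matrix $C_p$ is invertible and $g=\frac12p^\top H_pp$ with $H_p\succ0$. (A linear term can be removed by shifting $p$.) The maps $f,c$ are $C^1$. We put $\langle x,x'\rangle=x^\top Wx'$, where $W^{-1}=FH_p^{-1}F^\top$.

A map $T$ is a *firm contraction* with constant $\rho\in(0,1)$ if

$$|T(y)-T(y')|^2\le\rho\,\langle T(y)-T(y'),y-y'\rangle\quad\text{for all }y,y'. \tag{1.5}$$

Equivalently, $T-\frac\rho2I$ is $\frac\rho2$-Lipschitz. Hence the property passes to derivatives and adjoints, and $T$ is monotone and $\rho$-Lipschitz. A self-adjoint $G$ with spectrum in $[0,\rho]$ is an example. If $T_0$ is any contraction with constant $\rho_0$, then $(I+T_0)/2$ is firm with $\rho=(1+\rho_0)/2$. For a solver, this relaxation replaces $A$ by $2A$.

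Suppose that the solver $x\mapsto x-A^{-1}c(x)$ satisfies (1.5) in the norm of the class. Our main results are the following.

1. For a QP of class (O) or (C) with $B=H_p$, we have $\rho_{It}\le\max\{\rho,\rho_S\}$. There is no retardation if $\rho_S\le\rho$ (Theorem 2.3).
2. For a QP with $H_x\succ0$ and $S\succ0$, in the norm of (O), an explicit $B$ gives retardation at most $3$. This includes $H_p=0$, and $3$ is optimal (Theorem 2.4).
3. For convex problems of either class with affine $c$ and $\rho^{4/3}+\rho_S<1$, the full design step converges globally. The bound on the retardation tends to $3/2$ when $\rho\to1$ and $\rho_S=o(1-\rho)$. This value is optimal for uniform estimates (Theorem 4.1 and Proposition 4.2).
4. In class (C), global convergence persists for nonlinear $c$ and nonconvex $f$ bounded below, under a bound on the Hessian of the Lagrangian (Theorem 4.3).

Section 2 identifies the iteration as a heavy-ball method [Pol64] and treats QPs. Section 3 verifies the assumptions for optimal control problems. Section 4 contains the nonlinear results, and section 5 compares the theory with the tables of [IKSG10].

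## 2. Convergence results

Norms, adjoints $^*$, and gradients of the functions $\psi,\Phi$ below refer to the inner product of the class. The convex conjugate of $g$ is $g^\star$.

**LEMMA 2.1.** *In both classes, iteration (1.2) with the design step (1.3) takes the form*

$$e^{k+1}=T'(y^k)^*e^k-\nabla\psi(y^k),\qquad y^{k+1}=T(y^k)+e^{k+1}. \tag{2.1}$$

*In class (C),*

$$y^k=x^k,\qquad e^k=W^{-1}A^\top\lambda^k,\qquad T(y)=y-A^{-1}c(y),\qquad\psi=f.$$

*In class (O), $y^k=H_x^{-1}A^\top\lambda^{k+1}$, $e^k=-x^k$, and*

$$T(y)=G^*y-H_x^{-1}f_x,\qquad\psi(y)=g^\star(F^\top H_xy)-\langle A^{-1}c_0,y\rangle .$$

*With $\Phi(y)=\frac12|y-T(y)|^2+\psi(y)$ and $D^k=e^k-y^k+T(y^k)$, system (2.1) is equivalent to*

$$y^{k+1}=y^k-\nabla\Phi(y^k)+T'(y^k)^*D^k,\qquad D^{k+1}=T(y^{k+1})-T(y^k). \tag{2.2}$$

**Proof.** The adjoint step can be written as

$$A^\top\lambda^{k+1}=\big(I-A^{-1}c'(x^k)\big)^\top A^\top\lambda^k-\nabla f(x^k).$$

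In class (C), multiplication by $W^{-1}$ gives the first equation of (2.1). Step (1.3) yields $p^{k+1}=H_p^{-1}F^\top A^\top\lambda^{k+1}$, so $Fp^{k+1}=e^{k+1}$. The forward step is then the second equation.

In class (O), multiplication of the next adjoint step by $H_x^{-1}$ gives the second equation. Step (1.3) yields $p^{k+1}=\nabla g^\star(F^\top H_xy^k)$. The forward step therefore reads $x^{k+1}=Gx^k+\nabla\psi(y^k)$, which is the first equation.

Finally, (2.2) follows from $\nabla\Phi(y)=(I-T'(y)^*)(y-T(y))+\nabla\psi(y)$. $\square$

In class (C), $\Phi$ is the objective after elimination of the control. In class (O), it is the negative dual function. For affine $T$ with linear part $J$, the last term in the first equation of (2.2) is $J^*J(y^k-y^{k-1})$ for $k\ge1$. Thus the inexactness of the two solvers acts as momentum.

**LEMMA 2.2.** *Let $\|J\|\le\rho<1$ and let $N$ be self-adjoint. The eigenvalues of the iteration $e^+=J^*e-Ny$, $y^+=Jy+e^+$ have the following properties.*

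*(a) Every nonreal eigenvalue has modulus at most $\rho$.*

*(b) If $\langle Ny,y\rangle\ge-\theta^2|(I-J)y|^2$ for all $y$, with $0\le\theta<1$, then every positive eigenvalue is at most $\rho+\theta(1-\rho)$.*

*(c) For $s>\rho$, there is no eigenvalue in $(-\infty,-s]$ if and only if $sN\prec(sI+J)^*(sI+J)$.*

*(d) If $J+J^*\succeq0$, then every negative eigenvalue has modulus at most $\|N\|$.*

**Proof.** Eliminating $e$, we find that $z\ne0$ is an eigenvalue if and only if $\Lambda(z)+N$ is singular, where

$$\Lambda(z)=z^{-1}(zI-J^*)(zI-J)=zI-J-J^*+z^{-1}J^*J .$$

For a unit vector $y$ in the kernel, $z+|Jy|^2/z$ is real. If $z$ is not real, this forces $|z|=|Jy|$, which proves (a).

The self-adjoint operators $\Lambda(t)$ and $-\Lambda(-t)$ increase for $t>\rho$, since both have derivative $I-J^*J/t^2$. In (b) we therefore have $\Lambda(z)+N\succeq\Lambda(1)+N\succ0$ for $z\ge1$. For an eigenvalue $0<z<1$,

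$$|(I-J)y|-(1-z)\le|(zI-J)y|=\sqrt{-z\langle Ny,y\rangle}\le\theta|(I-J)y|.$$

Hence $1-z\ge(1-\theta)(1-\rho)$.

The smallest eigenvalue of $-\Lambda(-t)-N$ is continuous and increasing for $t>\rho$, and it tends to infinity. It has no zero in $[s,\infty)$ exactly when it is positive at $s$. This is (c).

In (d), an eigenvalue $-t<0$ satisfies $t\le\langle-\Lambda(-t)y,y\rangle=\langle Ny,y\rangle$. $\square$

**THEOREM 2.3.** *Consider a QP of class (O) or (C) with $\|G\|\le\rho<1$ and $B=H_p$. For every $s>\rho$,*

$$\rho_{It}<s\iff S(-s)\prec(1+s)H_p. \tag{2.3}$$

*In particular, the iteration converges from every starting point if and only if $S(-1)\prec2H_p$. If $G+G^*\succeq0$, as holds for firm contractions, then*

$$\rho_{It}\le\max\{\rho,\rho_S\}. \tag{2.4}$$

**Proof.** For $B=H_p$, the vector $p^k$ does not enter the next cycle. The index shift in class (O) only permutes the substeps cyclically. Hence (1.2) and (2.1) have the same nonzero eigenvalues.

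We apply Lemma 2.2 with $J=G^*$ in class (O) and $J=G$ in class (C). In both cases $N=FH_p^{-1}F^\top H_x$. This operator is self-adjoint and positive semidefinite, and $\|N\|=\rho_S$. Parts (a), (b) with $\theta=0$, and (d) give (2.4).

The condition in (c) says that $sN(sI+J)^{-1}(sI+J^*)^{-1}$ has spectral radius below one. Insert $G^*=H_x^{-1}G^\top H_x$ or $G^*=W^{-1}G^\top W$, according to the class, and permute factors cyclically. In both cases the nonzero eigenvalues are those of

$$sH_p^{-1}F^\top(sI+G^\top)^{-1}H_x(sI+G)^{-1}F=s^{-1}H_p^{-1}\big(S(-s)-H_p\big).$$

This proves (2.3). $\square$

Both terms in (2.4) are attained: take $F=0$ with self-adjoint $G$, or take $G=0$. With exact solves, $B=H_p$ works only if $S\prec2H_p$. With a slow solver, (2.4) gives convergence although $H_p^{-1}S$ may have eigenvalues as large as $1+\rho_S/(1-\rho)^2$.

We now turn to general $B$. With $\eta=-A^\top\lambda$, the errors for a QP obey

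$$\eta^+=G^\top\eta+H_xx,\qquad B(p^+-p)=-H_pp-F^\top\eta^+,\qquad x^+=Gx+Fp^+.$$

Eliminating $x$ and $\eta$ as in [Gri06, BHV22], we see that a number $z$ with $|z|>\operatorname{spr}G$ is an eigenvalue if and only if

$$\big((z-1)B+S(z)\big)p=0\quad\text{for some }p\ne0. \tag{2.5}$$

**REMARK 1.** Theorem 2.3 fails without a link between the solver and the problem. Take $G=\operatorname{diag}(\rho,0)$, $F=(1,1)^\top$, $H_x=(1,-1)^\top(1,-1)$ and $B=H_p=\mu$. Then $\rho_S=0$, but (2.5) becomes $\mu z(z-\rho)^2+\rho^2=0$. The product of the roots is $-\rho^2/\mu$, so $\rho_{It}\ge1$ for $\mu\le\rho^2$, however small $\rho$ is.

Even in class (O), $\|G\|$ cannot be replaced by $\operatorname{spr}G$. Suppose only that $\operatorname{spr}G<1$. For small $\varepsilon>0$, the operator $N=(I+J)^*(I+J)-\varepsilon(I+J^*J)$ is positive definite, so it arises from some $C_p$. It satisfies $S(-1)\prec2H_p$. But

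$$\Lambda(z)+N=zI+(1-\varepsilon)(I+J^*J)+z^{-1}J^*J$$

is singular at two points with product $\|G\|^2$. Hence $\rho_{It}\ge\|G\|$.

The next theorem removes every condition on $\rho_S$.

**THEOREM 2.4.** *Consider a QP with $H_x\succ0$, $H_p\succeq0$ and $S\succ0$. Let $G$ be a firm contraction with constant $\rho$ in the $H_x$-norm, and put*

$$r=\tfrac12\big(\sqrt{\rho^2+8\rho}-\rho\big),\qquad B=\frac{S(r)}{1-r}.$$

*Then $\rho_{It}=r\le\rho^{1/3}$. For every $\rho$ there is a scalar problem of this kind on which no $B$ gives $\rho_{It}<r$. Since $\log\rho/\log r\to3$ as $\rho\to1$, the optimal worst-case retardation factor is $3$.*

**Proof.** The number $r$ is the root in $(\rho,1)$ of $r^2=\rho(2-r)$. Thus $\rho^2<r^3\le\rho$. By a change of variables we may assume $H_x=I$. Then

$$S(z)=H_p+F^\top Q(z)^{-1}F,\qquad Q(z)=(I-G/z)(I-G^\top/z).$$

Since $S\succ0$, we have $\ker H_p\cap\ker F=\{0\}$. Hence $S(z)\succ0$ for real $z$ with $|z|>\rho$. By (2.5), $r$ is an eigenvalue and no $z\ge1$ is one. We exclude the remaining $z$ with $|z|>r$. For a unit vector $v$, write

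$$q(\zeta)=v^*Q(\zeta)v=1-\sigma/\zeta+\gamma^2/\zeta^2,\qquad\sigma=v^*(G+G^\top)v,\quad\gamma=|G^\top v|\le\rho.$$

*Case $r<z<1$.* For $\zeta\in(r,1)$ let $u=(I-G^\top/\zeta)v$. Then $q(\zeta)=|u|^2$ and $|u|\ge1-\rho/\zeta$, so

$$q'(\zeta)\le\frac{2\rho|u|}{\zeta^2}\le\frac{2\rho\,q(\zeta)}{\zeta(\zeta-\rho)}<\frac{q(\zeta)}{1-\zeta}.$$

The last inequality is equivalent to $\zeta^2>\rho(2-\zeta)$. Thus $(1-\zeta)q(\zeta)$ decreases strictly, and $(1-z)Q(z)\prec(1-r)Q(r)$. It follows that $S(z)\succ(1-z)B$, so (2.5) fails.

*Case $z<-r$.* Firmness gives $\gamma^2\le\rho\sigma/2$, and therefore $Q(z)\succeq I\succeq Q(r)$. Hence $S(z)\preceq S(r)\prec(1-z)B$, and (2.5) fails again.

*Case $z\notin\mathbb R$.* Let $p$ solve (2.5) and put $v=Q(z)^{-1}Fp$. Then $v\ne0$, since otherwise $z$ would be real. Normalize so that $|v|=1$, and set

$$b=p^*Bp>0,\qquad d=1-p^*H_pp/b\le1,\qquad m=b|z-d|^2.$$

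Testing (2.5) with $p$ gives $p^*F^\top v=-b(z-d)$. Hence $q(z)=v^*Fp=-b(\bar z-d)$. It follows that $z$ and $\bar z$ are roots of the real monic cubic

$$\chi(\zeta)=\zeta^2\big(q(\zeta)(\zeta-d)+m\big),\qquad\chi(0)=-\gamma^2d.$$

By the Cauchy–Schwarz inequality and the choice of $B$,

$$bm=|v^*Fp|^2\le q(r)\,p^*F^\top Q(r)^{-1}Fp=q(r)\,b\,(d-r).$$

So $\chi(r)\le0$, and the third root is at least $r$. The product of the three roots is $\gamma^2d\le\rho^2$. Therefore $|z|^2\le\rho^2/r<r^2$, a contradiction.

*Optimality.* Take $G=\rho$, $F=H_x=1$ and $H_p=0$. Comparing the constant and linear coefficients, we can write the characteristic polynomial as

$$(z-1)(z-\rho)^2+z^2/B=(z-r)^2(z-\rho^2/r^2)+\kappa z^2 \tag{2.6}$$

with a real $\kappa$. If $\kappa\le0$, there is a root in $[r,\infty)$. If $\kappa>0$, there is a root in $(0,\rho^2/r^2)$, so the product of the other two exceeds $r^2$. $\square$

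**REMARK 2.** The matrix $S(r)$ is as expensive as $S$, but a spectrally equivalent matrix suffices. Suppose $S(r)\preceq(1-r)B\preceq KS(r)$. The arguments for $z\ge1$, for $z<-r$ and for nonreal $z$ use only the lower bound. For $r<z<1$, the identity $\rho(1-r)/(r-\rho)=r/2$ gives $|(I-G^\top/z)v|\le\frac32|(I-G^\top/r)v|$. Hence $S(z)\succeq\frac49S(r)$, and

$$\rho_{It}\le1-\frac{4(1-r)}{9K}.$$

The choice $B=S_A$ has no such guarantee. For $B=S_A=1$, the polynomial (2.6) has the value $\rho^2\big(\rho^2(1-\rho)^2+2\rho-1\big)$ at $z=\rho^2$. For $\rho\ge\frac12$ it therefore has a root in $(0,\rho^2)$, and $\rho_{It}>1$.

## 3. Application to optimal control

Consider the discretized tracking problem

$$\min\ \tfrac12\|x-x_d\|^2+\tfrac\mu2\|p\|^2\qquad\text{s.t.}\quad L_hx=\Pi_hp,$$

written in $L_2$-orthonormal coordinates. We assume

$$(L_hv,v)\ge\alpha\|v\|^2,\qquad\|L_hv\|^2\le\beta h^{-2}(L_hv,v). \tag{3.1}$$

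By the inverse inequality, this holds for conforming finite elements on quasi-uniform meshes and any bounded $H^1$-coercive bilinear form. Symmetry is not needed, so convection is allowed. The operator $\Pi_h\ne0$ is arbitrary. As forward solver we take pseudo-time stepping, $A=\tau^{-1}I$.

**COROLLARY 3.1.** *Assume (3.1) and $0<\tau\le h^2/(2\beta)$. Then $G$ is a firm contraction with $\rho=1-\tau\alpha/2$, and $\rho_S=\tau^2\|\Pi_h\|^2/\mu$. For $B=H_p$ and $\tau=\min\{h^2/(2\beta),\sqrt{\mu/2}/\|\Pi_h\|\}$ we have*

$$\rho_{It}\le\|G\|,\qquad\frac1{1-\rho_{It}}\le\frac2\alpha\max\Big\{\frac{2\beta}{h^2},\ \|\Pi_h\|\sqrt{\frac2\mu}\Big\}.$$

**Proof.** For $\|v\|=1$ let $t=\tau(L_hv,v)$. Then $t^2\le\|\tau L_hv\|^2\le t/2$, so $\tau\alpha\le t\le\frac12$. Hence

$$\|Gv\|^2\le1-\tfrac32t\le(1-\tfrac t2)(1-t)\le\rho\,(Gv,v).$$

The formula for $\rho_S$ follows from $F=\tau\Pi_h$. For the stated $\tau$ we have $\rho_S\le\frac12\le\|G\|$, and (2.4) applies with $\|G\|$ in place of $\rho$. $\square$

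The difficulties caused by small $h$ and by small $\mu$ thus enter through a maximum. The standard bound for an accelerated outer iteration with converged inner solves contains their product. If $\mu$ is fixed and $\|\Pi_h\|=o(h^{-2})$, then on all fine meshes the optimization can use the time step $h^2/(2\beta)$ of the simulation.

Multigrid and SSOR solvers are naturally contractive in the energy norm. For distributed control of a symmetric equation this suffices. The proof uses a square-root substitution, as in Young's theory of SOR [You54].

**PROPOSITION 3.2.** *Let $H_x=M$, $C_p=-M$ and $B=H_p=\mu M$. Let $M,A,C_x$ be symmetric positive definite, with $(1-\rho)A\preceq C_x\preceq A$. Then $\rho_{It}\le\max\{\rho,\rho_S\}$.*

**Proof.** Put $\tilde G=I-A^{-1/2}C_xA^{-1/2}$ and $\tilde M=\mu^{-1/2}A^{-1/2}MA^{-1/2}$. Then $0\preceq\tilde G\preceq\rho I$ and $\|\tilde M\|_2^2=\rho_S$. In the variables $\xi=A^{1/2}x$ and $\eta=-\mu^{-1/2}A^{1/2}\lambda$, an eigenvalue $z\ne0$ satisfies

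$$(zI-\tilde G)\eta=\tilde M\xi,\qquad(zI-\tilde G)\xi=-z\tilde M\eta.$$

Write $z=-\zeta^2$, and choose the sign of $\zeta$ so that $v=\xi+\zeta\eta\ne0$. Then $(zI-\tilde G)v=\zeta\tilde Mv$. After normalizing $v$, we obtain $\zeta^2+\zeta\,v^*\tilde Mv+v^*\tilde Gv=0$. A nonreal root has $|\zeta|^2=v^*\tilde Gv\le\rho$. A real root has $|\zeta|\le v^*\tilde Mv\le\sqrt{\rho_S}$. $\square$

## 4. Generalizations

We now leave the quadratic setting and use the full design step (1.3). The proofs adapt the Lyapunov technique for momentum methods [ZK93, SZ21] to the operator-valued momentum in (2.2). Decay at two thirds of the friction, which corresponds to the exponent below, is known for inertial systems with scalar friction; see, e.g., [ACR19].

**THEOREM 4.1.** *Let $c$ be affine, and let $G$ be a firm contraction with constant $\rho$. Assume that the problem is of class (O), or of class (C) with $f$ and $\frac12x^\top H_xx-f$ convex. Suppose $\rho^{4/3}+\rho_S<1$. Then, from every starting point, $\mathcal E_k=\Phi(y^k)-\min\Phi+\frac12|D^k|^2$ satisfies*

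$$\mathcal E_k\le300\,\big(\rho^{4/3}+\rho_S\big)^k\,\mathcal E_0. \tag{4.1}$$

*The fixed point $(\hat y,\hat e)$ of (2.1) corresponds to the solution of (1.1), and*

$$|e^k-\hat e|^2\le4\mathcal E_k,\qquad(1-\rho)^2|y^k-\hat y|^2\le2\mathcal E_k .$$

Here $|e^k-\hat e|$ is the state error in the $H_x$-norm in class (O). In class (C) it is the control error in the $H_p$-norm, for $k\ge1$.

**Proof.** In both classes $\psi$ is convex and $\nabla\psi$ is $\rho_S$-Lipschitz. In class (O) this follows from the strong convexity of $g$. The function $\Phi$ is strongly convex. By (2.2), its minimizer $\hat y$ gives the unique fixed point, and fixed points are KKT points.

Shift the fixed point to zero, and subtract from $\psi$ its linearization at $\hat y$. Then $T=J$ is a linear firm contraction, $\psi\ge\psi(0)=0$, and

$$2\mathcal E=|(I-J)y|^2+|D|^2+2\psi(y),\qquad e=(I-J)y+D.$$

The two error bounds follow at once.

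*Step 1: an energy identity.* Put $q=\rho^{2/3}$, $r=\sqrt{q^2+\rho_S}$ and $P=J/r$. Let $K=(I-P)^*(I-P)$. For one step $(y,e)\mapsto(y^+,e^+)$ define

$$u=\nabla\psi(y),\qquad v=y^+-ry,\qquad\omega=e-(I-P)y.$$

Then (2.1) becomes

$$-u=v+rKy-rP^*\omega,\qquad\omega^+=Pv. \tag{4.2}$$

Let

$$V(y,\omega)=\langle Ky,y\rangle+(1-r)\big(|y|^2-|Py|^2\big)+|\omega|^2+2(1-r)\langle\omega,Py\rangle.$$

Inserting $y^+=ry+v$ and $\omega^+=Pv$, we get

$$\begin{aligned}V^+-r^2V={}&2r\langle Ky,v\rangle+\langle Kv,v\rangle+2r(1-r)\langle y,v\rangle+(1-r)|v|^2\\&+(2-r)|Pv|^2-r^2|\omega|^2-2r^2(1-r)\langle\omega,Py\rangle .\end{aligned}$$

Now test the first equation of (4.2) with $y^+-r^2y=v+r(1-r)y$. Comparison with the last formula gives

$$-2\langle u,y^+-r^2y\rangle=V^+-r^2V+R, \tag{4.3}$$

$$R=r|v|^2+2\langle Pv,v\rangle-(4-r)|Pv|^2+|r\omega-Pv|^2+2r^2(1-r)\langle Ky,y\rangle.$$

*Step 2: decay.* Convexity gives $\langle u,y\rangle\ge\psi(y)$. Together with the descent lemma, this yields

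$$2\langle u,y^+-r^2y\rangle\ge2\psi(y^+)-2r^2\psi(y)-\rho_S|y^+-y|^2.$$

We also have

$$|y^+-y|^2=\frac{|v|^2}r+(1-r)^2|y|^2-\frac{1-r}r\big(|y^+|^2-r^2|y|^2\big).$$

Set $U=V+2\psi(y)+\rho_S\frac{1-r}r|y|^2$. Using (4.3) and $r^2\langle Ky,y\rangle\ge(r-\rho)^2|y|^2$, we obtain

$$U^+-r^2U\le\Big[(4-r)|Pv|^2-2\langle Pv,v\rangle-\frac{q^2}r|v|^2\Big]+(1-r)\big[\rho_S(1-r)-2(r-\rho)^2\big]|y|^2.$$

We show that both brackets are nonpositive.

By firmness, the first two terms of the first bracket are at most $(4-r-2r/\rho)|Pv|^2$. If this coefficient is nonpositive, we are done. Otherwise the expression is at most $(4\rho^2/r-\rho^2-2\rho)|v|^2/r$. Write $\rho=s^3$. Since $r\ge s^2$,

$$4\rho^2/r-\rho^2-2\rho\le4s^4-s^6-2s^3=s^4-s^3(1-s)^2(2+s)\le q^2.$$

For the second bracket we use $\rho\le q\sqrt r$ and $\rho_S\le2r(r-q)$:

$$(r-\rho)^2\ge r(\sqrt r-q)^2=r\big[(1-r)(r-q)+q(1-\sqrt r)^2+(r-q)^2\big]\ge\tfrac12\rho_S(1-r).$$

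Hence $U^+\le r^2U$.

*Step 3: comparison of $U$ and $\mathcal E$.* Let $a=|(I-P)y|$, $b=|(I-J)y|$ and $\zeta=\omega+(1-r)Py=D+2(1-r)Py$. Then

$$U=a^2+|\zeta|^2+2\psi+\Gamma,\qquad\Gamma=(1-r)\big(|y|^2-(2-r)|Py|^2\big)+\rho_S\frac{1-r}r|y|^2 .$$

Since $\|P\|^2\le r$, we have $\Gamma\ge0$ and $(1-r)|y|\le2a$. Moreover, $(1-r)|y|\le(1-\rho)|y|\le b$. From $|a-b|\le(1-r)|y|$ and $|\zeta-D|\le2(1-r)|y|$ we conclude

$$b\le3a,\qquad a\le2b,\qquad|\zeta-D|\le\min\{4a,2b\}.$$

Next, $|y|^2-(2-r)|Py|^2\le|y|^2-|Jy|^2\le2b|y|$, and $\rho_S(1-r)/r\le2(r-q)(1-r)\le\frac12(1-\rho)^2$. Thus $\Gamma\le\frac52b^2$. Therefore

$$b^2+|D|^2\le9a^2+(|\zeta|+4a)^2\le26\,(a^2+|\zeta|^2),$$

$$a^2+|\zeta|^2+\Gamma\le\tfrac{13}2b^2+(|D|+2b)^2\le\tfrac{23}2\,(b^2+|D|^2).$$

So $\mathcal E/13\le U\le23\,\mathcal E$, and (4.1) follows. $\square$

**PROPOSITION 4.2.** *Let $a>4/3$ and $C_1,C_2>0$. The estimate $\mathcal E_k\le C_1(\rho^a+C_2\rho_S)^k\mathcal E_0$ fails for some scalar box-constrained problem that satisfies the assumptions of Theorem 4.1.*

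**Proof.** Minimize $\frac12x^2+\frac\mu2p^2$ subject to $x-p=0$ and $|p|\le1$, with $A=1/\varepsilon$. Then $\rho=1-\varepsilon$ and $\rho_S=\varepsilon^2/\mu$. The conjugate $\phi=g^\star$ is the Huber function, which satisfies

$$\lambda\phi'(\lambda)\le|\lambda|\le\phi(\lambda)+\mu/2.$$

The iteration is a consistent one-step scheme, with step $\varepsilon$, for the Lipschitz system $\dot\lambda=-x-\lambda$, $\dot x=-x+\phi'(\lambda)$. As $\varepsilon\to0$ with $k\varepsilon\to t$, we thus have $\mathcal E_k\to E(t)$, where

$$\ddot\lambda+2\dot\lambda+\lambda+\phi'(\lambda)=0,\qquad E=\tfrac12\dot\lambda^2+\tfrac12\lambda^2+\phi(\lambda).$$

The asserted estimate would give $E(t)\le C_1e^{-at}E(0)$ for all $\mu$ and all initial values.

Let $E(0)=\delta<1$ and $t_1>0$, and take $\mu=\delta^2e^{-4t_1}$. Since $-4E\le\dot E=-2\dot\lambda^2\le0$, we have on $[0,t_1]$

$$\mu\le\delta E,\qquad|\lambda|\le2E\le2\delta,\qquad|\dot\lambda|\le\sqrt{2\delta}.$$

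Hence $Z=E+\frac43(\lambda\dot\lambda+\lambda^2)$ equals $(1+O(\sqrt\delta))E$, with an absolute implied constant. Furthermore,

$$\dot Z=-\tfrac43\big(\tfrac12\dot\lambda^2+\lambda^2+\lambda\phi'(\lambda)\big)\ge-\tfrac43\big(E+\tfrac12\lambda^2+\tfrac12\mu\big)\ge-\tfrac43(1+3\delta)E.$$

Fix $a'\in(4/3,a)$. For small $\delta$, independent of $t_1$, we get $\dot Z\ge-a'Z$ and hence $E(t_1)\ge\frac12e^{-a't_1}E(0)$. This is a contradiction for large $t_1$. $\square$

The proposition concerns estimates whose constant is uniform over problems. A single problem may converge faster asymptotically. In the setting of section 3, fix $\mu$, take $\tau=h^2/(2\beta)$, and suppose $\|\Pi_h\|=o(h^{-1})$. Then $\rho_S=o(1-\rho)$, so Theorem 4.1 bounds the retardation by $3/2+o(1)$ as $h\to0$, for any nonempty closed convex set of admissible controls.

For nonlinear state equations, let $H(x,\lambda)$ be the Hessian of $x\mapsto f(x)+\lambda^\top c(x)$.

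**THEOREM 4.3.** *Consider a problem of class (C) with $f,c\in C^2$ and $f$ bounded below. Let $T(x)=x-A^{-1}c(x)$ be a firm contraction with constant $\rho$. Put $\Delta=\Phi(x^0)+\frac12|D^0|^2-\inf f$. Assume that, for some $\nu<1-\rho^2$,*

$$\operatorname{spr}\big(H_p^{-1}F^\top H(x,\lambda)F\big)\le\nu\quad\text{for all }x\text{ and all }\lambda\text{ with }\lambda^\top C_pH_p^{-1}C_p^\top\lambda\le4\Delta. \tag{4.4}$$

*Then the iterates with the design step (1.3) are bounded, every accumulation point is a KKT point, and*

$$\sum_{k\ge0}|x^{k+1}-x^k|^2\le\frac{2\Delta}{1-\rho^2-\nu}.$$

*Suppose that the reduced Hessian $S$ is positive definite at some accumulation point, and choose $\theta\in[0,1)$ with $S\succeq(1-\theta^2)H_p$. Then the whole sequence converges to this point, with R-factor at most $\max\{\rho+\theta(1-\rho),\nu\}$.*

**Proof.** Let $E_k=\Phi(y^k)+\frac12|D^k|^2$, and assume inductively that $E_k\le E_0$. Write

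$$s=y^k-T(y^k),\qquad d=y^{k+1}-y^k,\qquad D=D^k,\qquad D^+=D^{k+1}.$$

Then $e^k=s+D$, so

$$(\lambda^k)^\top C_pH_p^{-1}C_p^\top\lambda^k=|e^k|^2\le2|s|^2+2|D|^2\le4\Delta.$$

The function $\ell(y)=\psi(y)-\langle e^k,T(y)\rangle$ has Hessian $W^{-1}H(y,\lambda^k)$, whose norm is at most $\nu$ by (4.4). By (2.1), $\nabla\ell(y^k)=-e^{k+1}=-(s+d)$. The descent lemma for $\ell$ gives

$$\psi(y^{k+1})-\psi(y^k)\le\langle s+D,D^+\rangle-\langle s+d,d\rangle+\tfrac\nu2|d|^2.$$

The new residual is $s+d-D^+$. We add $\frac12|s+d-D^+|^2-\frac12|s|^2$ and use $\langle D,D^+\rangle\le\frac12|D|^2+\frac12|D^+|^2$. This gives

$$E_{k+1}-E_k\le\tfrac{\nu-1}2|d|^2+\tfrac32|D^+|^2-\langle d,D^+\rangle\le-\tfrac12(1-\rho^2-\nu)|d|^2.$$

The last step uses $\langle d,D^+\rangle\ge|D^+|^2$ and $|D^+|\le\rho|d|$, both of which follow from (1.5). This closes the induction and proves the bound on the sum.

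The vectors $e^k$ and $y^k-T(y^k)$ are bounded. Since $T$ is a contraction, $y^k$ is bounded too. As $y^{k+1}-y^k\to0$, (2.2) shows that $D^k\to0$ and $\nabla\Phi(y^k)\to0$. Every accumulation point is therefore a fixed point of (2.1), and hence a KKT point.

At such a point, the linearization of (2.1) is the iteration of Lemma 2.2, with $J=T'(\hat x)$ and $N=W^{-1}H(\hat x,\hat\lambda)$. For $y=(I-J)^{-1}Fp$ we have

$$p^\top H_pp=|(I-J)y|^2,\qquad p^\top(S-H_p)p=\langle Ny,y\rangle.$$

So the hypothesis of part (b) holds. Parts (a), (b) and (d) bound the spectral radius by $\max\{\rho+\theta(1-\rho),\nu\}<1$. By Ostrowski's theorem [OR70, section 10.1], a fixed point at which the derivative has spectral radius below one attracts a neighbourhood, with R-factor at most that radius. The iterates enter this neighbourhood, which completes the proof. $\square$

**REMARK 3.** Condition (4.4) holds on fine meshes for semilinear distributed control. Take $c(x)=-\Delta_hx+\varphi(x)$, with the Dirichlet difference Laplacian on a uniform grid in dimension $d\le3$, and take $C_p=-I$, $H_p=\mu I$. Let $\varphi(0)=0$ and $\varphi'\ge0$, with $\varphi'$ and $\varphi''$ bounded. Let $f\ge0$, with $f(0)$ and the $L_2$-Hessian of $f$ bounded uniformly in $h$.

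Averages of $c'$ along segments satisfy (3.1). For $\tau=h^2/(2\beta)$, the solver is therefore firm with $1-\rho=\tau\alpha/2$. Start from $x^0=\lambda^0=0$. Then $\Delta\le f(0)$, and the multipliers in (4.4) satisfy $\|\lambda\|_\infty\le2h^{-d/2}\sqrt{\mu f(0)}$. Hence we may take $\nu=O(h^{4-d/2})=o(1-\rho)$. For every fixed $\mu>0$, Theorem 4.3 thus applies on all sufficiently fine meshes, without a line search.

## 5. Comparison with numerical experiments

We evaluate our formulas on the model problem of [IKSG10, Tables 5.1 and 5.2]. It is distributed control of $-x''=p$ on $(0,1)$, and the solver consists of $n$ Jacobi sweeps ($n=i+1$ in their notation). We use their rows $j=0$, which correspond to $B=H_p$. The matrix $G$ is symmetric and $\rho=\cos^n(\pi h)$.

For even $n$ we have $G\succeq0$, and (2.4) bounds $\rho_{It}$ by $\max\{\rho,\rho_S\}$. For odd $n$, the highest frequency has the eigenvalue $-\rho$. In the rows below it is this frequency that limits (2.3), so $\rho_{It}$ is the root $s>\rho$ of

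$$(s-\rho)^2=\frac{(1+\rho)^2}{\mu\,\ell_{\max}^2}\,s,\qquad\ell_{\max}=\frac{2(1+\cos\pi h)}{h^2}.$$

| $h$ | $\mu$ | sweeps $n$ | $\rho$ | Theorem 2.3 | reported $\rho_{It}$ |
|---|---|---|---|---|---|
| 1/20 | 0.1 | 1 | 0.9877 | 0.9916 | 0.9916 |
| 1/20 | 0.1 | 6 | 0.9284 | 0.9284 | 0.9284 |
| 1/20 | 0.1 | 151 | 0.1540 | 0.1549 | 0.1549 |
| 1/20 | 0.1 | 251 | 0.0446 | 0.0451 | 0.0451 |
| 1/20 | 0.1 | exact solve | 0 | 0.1031 | 0.1031 |
| 1/100 | 0.001 | 1 | 0.9995 | 1.0011 | 1.0011 |
| 1/100 | 0.001 | 2 | 0.9990 | 0.9990 | 0.9990 |
| 1/100 | 0.001 | 6 | 0.9970 | 0.9970 | 0.9970 |

TABLE 5.1. *Theoretical values and the values reported in [IKSG10].*

The values agree in all printed digits, including the divergent case. For $n=1$, criterion (2.3) says that the iteration converges if and only if

$$\mu>\frac{h^4}{4(1-\cos\pi h)^2}\approx\pi^{-4}.$$

Mesh refinement therefore does not cure the divergence at $\mu=0.001$, although $\rho_S\to0$. Relaxing the solver by $1/2$ does.

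## 6. Conclusions

For fully observed or fully controlled problems, and for solvers that are firm contractions in the associated norm, we can answer three questions.

* *How accurate must the solver be?* Any $\rho<1$ is admissible. For a QP with $B=H_p$, the coupled iteration is no slower than the slowest of its components.
* *Which design preconditioner should be used for a QP?* If $\rho_S\le\rho$, then $H_p$ already gives no retardation. Under full observation, $S(r)/(1-r)$ gives retardation at most $3$ regardless of $\rho_S$, whereas $S_A$ can diverge.
* *Does the method converge beyond QPs?* For convex problems with a linear state equation it does so when $\rho^{4/3}+\rho_S<1$, and the exponent in the uniform estimate is sharp. For fully controlled nonlinear problems it does so under (4.4).

We have not treated cross-terms in the objective, or control constraints combined with a nonlinear state equation. For partial observation combined with partial control, Remark 1 shows that (2.4) is false in general.
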